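# FINITE MEMORY MAKES SUBLINEAR REPUTATION FEEDBACK LINEAR IN CROWDED MARKETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Platforms that rank creators by past bookings can damp the feedback with a reinforcement exponent $\beta<1$. The mean booking dynamics then have a stable equilibrium that serves every creator. We determine the long-run allocation of the underlying stochastic process in large markets and find a different outcome. Let reputation have memory $M$, and let a fraction $\gamma$ of bookings be exploratory. As $\gamma\to0$ and $M/\log(1/\gamma)\to\infty$, at any relative rates, booking noise creates a sharp minimum viable share $1/K$, where $K=c_\beta M/\log(1/\gamma)$ and $c_\beta$ is explicit. We identify the limiting allocation under heterogeneous logit demand for every roster of order $K$ or larger. When the roster is much larger than $K$, about $K$ creators divide the bookings equally, and their positions maximize the potential of *linear* reinforcement, whatever sublinear exponent the platform chose. Content can therefore collapse to a single genre while the mean dynamics are stable and booking concentration vanishes. No rule for targeting the exploration budget raises the capacity $K$.

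## 1 INTRODUCTION

Reputation-based rankings turn current bookings into future visibility. A natural safeguard is to make visibility grow less than proportionally with reputation. With cumulative reputation, this drives the market to an equilibrium in which every creator has a positive share (Maldonado et al., 2018; Zhu et al., 2023).

Anonymous (2027) studies creator–brand matching in which reputation depreciates. Below unit reinforcement, its mean map again has a unique positive fixed point, which is locally stable. However, that paper's simulations leave most creators unbooked under such policies at the largest market size, and its theory does not describe the resulting allocation. We ask: *How many creators does a market with finite memory sustain, and which content do they supply?*

The answer depends on one scale,

$$K=\frac{c_\beta M}{\log(1/\gamma)},\qquad c_\beta=\int_0^\infty\Big(\frac{1-e^{-u}}{u}\Big)^{1/(1-\beta)}du. \tag{1}$$

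For example, $c_{1/2}=2\log2$. Creators whose sustainable share is below $1/K$ drop out faster than exploration replaces them. Creators above it persist. In a crowded market, entry pushes almost all surviving creators to this threshold. A genre then grows by adding creators of equal size, so its total ranking weight is proportional to its bookings. The concavity of the ranking rule disappears in the aggregate.

Our contributions are:

- We identify the long-run allocation of the event-level process from arbitrary initial reputations. The limit ranges from the mean-map equilibrium to the linear-reinforcement optimum as the roster grows (Sections 2–3).
- We show that the content of a crowded market is determined by an optimization problem that involves neither the exponent nor the composition of the roster. Discrete genres emerge although no creator changes position (Section 3.3).
- We prove a capacity bound for every exploration rule and locate the exact point at which near-universal access fails (Section 4).

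**Related work.** Maldonado et al. (2018) and Zhu et al. (2023) treat a fixed roster without forgetting. Anonymous (2027) supplies our model and its concave potential, and proves that permanent exclusion is possible with two creators. Pemantle & Skyrms (2004) obtain the sharp exponential trapping time for one-dimensional discounted reinforcement, and an exponential lower bound in higher dimensions. Our single-creator estimates adapt their exponential-martingale method. The new problem is collective: a diverging number of heterogeneous creators enter and leave, and each change alters the survival rates of the others.

Balancing rare entry against random loss is classical for interchangeable alleles (Wright, 1939; Kimura & Crow, 1964). Leibovich et al. (2022) study partial coexistence of interchangeable species through a mean-field closure and simulations. Scheffer & van Nes (2006) find clusters of similar species in a competition model. Viability thresholds or entry costs are model inputs in Dixit & Stiglitz (1977), Mladenov et al. (2020), Catovic (2026), and Kessler & Shnerb (2026). Here the threshold is derived from booking noise. Jagadeesan et al. (2023) obtain genres from strategic content choice, which our model does not contain.

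The limiting optimization problem is known from rate-distortion theory, mixture likelihood, and rational inattention (Blahut, 1972; Lindsay, 1983; Matějka & McKay, 2015). Discreteness of its solutions is also known (Rose, 1994). To our knowledge, its emergence from sublinear reinforcement is new.

## 2 MATCHING MODEL AND MARKET SCALES

### 2.1 Ranked and exploratory bookings

There are $N$ creators at positions $x_i$ in a compact metric space $\mathcal X$. A brand need $\theta\sim F$ gives position $x$ the weight $w(x,\theta)=\exp(q(x,\theta)/\varepsilon)$, where $q$ is match utility. Reputation stocks $a_i\ge0$ start from any vector with total $M=1/(1-\rho)$, where $0<\rho<1$. Each event produces one booking, with indicator vector $Y^t$. Define

$$e_i(a)=\mathbb E_\theta\frac{w(x_i,\theta)a_i^\beta}{\sum_jw(x_j,\theta)a_j^\beta},\qquad a^{t+1}=\rho a^t+Y^t. \tag{2}$$

Independently of the past, an event is *ranked* with probability $1-\gamma$ and *exploratory* otherwise. A ranked event books creator $i$ with probability $e_i(a^t)$. An exploratory event books a uniformly chosen creator with a fixed probability $\lambda\in[0,1]$. Otherwise it follows an arbitrary randomized, history-dependent rule. The case $\lambda=1$ is the mixed policy of Anonymous (2027).

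**Assumption 1 (Bounded weights).** The objects $\mathcal X,F,w$ and $\beta\in(0,1)$ are fixed. After rescaling, $1\le w\le R$. The functions $w(\cdot,\theta)$ are equicontinuous.

Write $b=1/(1-\beta)$. The positive fixed point of the mean map $a\mapsto\rho a+e(a)$ gives every creator a share between $R^{-b}/N$ and $R^b/N$.

### 2.2 Capacity, crowding, and access

We call $K$ in (1) the *capacity*. Exploration supplies about $K$ bookings during the *turnover time* $T=\lfloor K/\gamma\rfloor$. All limits are taken along a sequence of markets.

**Assumption 2 (Scaling and observation).** We have $\gamma\to0$ and $K\to\infty$. The market is observed at an event chosen uniformly from the first $n$, where $n/T\to\infty$ and $n\ge N/\sqrt\gamma$.

Convergence in probability thus describes all but a vanishing fraction of events. A horizon polynomial in $N$, $M$, and $1/\gamma$ suffices. Stationary laws are covered by taking $n$ large.

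**Definition 1 (Access set).** Fix window lengths $\ell$ with $\ell/K\to\infty$ and $\ell/T\to0$, such as $\ell=\lceil M\rceil$. The set $A$ consists of the creators booked in the $\ell$ events starting at the observed one.

**Assumption 3 (Roster).** We have $\lambda>0$ and $N/K\to\kappa\in(0,\infty]$. The measures $N^{-1}\sum_i\delta_{x_i}$ converge weakly to a law $\pi$ with support $\mathcal X$.

The market is *crowded* if $\kappa=\infty$. This includes memory proportional to roster size.

## 3 VIABILITY AND THE LONG-RUN ALLOCATION

### 3.1 Viability equilibria

In the next definition, $K\mu$ counts the creators with access, and $v(x)/K$ is the share that a creator at $x$ can sustain.

**Definition 2 (Viability equilibrium).** A nonzero finite measure $\mu$ and a positive continuous function $v$ on $\mathcal X$ form a $\kappa$-equilibrium if:

- **(E1)** $v(x)^{1-\beta}=\mathbb E_\theta[w(x,\theta)/Z(\theta)]$, where $Z(\theta)=\int w(x,\theta)v(x)^\beta\,\mu(dx)$.
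- **(E2)** $v\ge1$ holds $\mu$-almost everywhere.
- **(E3)** If $\kappa<\infty$, then $\mu\le\kappa\pi$, with equality on $\{v>1\}$. If $\kappa=\infty$, then $v\le1$ everywhere.

Condition (E1) is the fixed-point equation among creators with access. It implies $\int v\,d\mu=1$. Condition (E2) removes creators below the threshold, and (E3) says that no excluded creator could sustain more than the threshold.

**Proposition 3 (Existence and uniqueness).** *A $\kappa$-equilibrium exists. All $\kappa$-equilibria have the same $v$, the same $Z$ almost surely, and the same mass $\mu(\mathcal X)$. This mass is $1-\kappa\int(v-1)_+\,d\pi$ for finite $\kappa$, and $1$ for $\kappa=\infty$.*

### 3.2 The large-market limit

**Theorem 4 (Long-run allocation).** *Under Assumptions 1–3, the following hold in probability at the observed event.*

*(a) The bounded-Lipschitz distance from $K^{-1}\sum_{i\in A}\delta_{x_i}$ to the set of $\kappa$-equilibrium measures tends to zero. In particular, $|A|/K\to\mu(\mathcal X)$.*

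*(b) With $v$ from Proposition 3,*

$$\sum_{i=1}^N\Big|e_i(a)-\frac{v(x_i)}K\mathbf 1\{i\in A\}\Big|\to0 .$$

*The same limit holds with $a_i/M$ in place of $e_i(a)$.*

*Proof sketch.* Stocks quickly relax to the mean-map fixed point of the currently active creators (Appendices A–B). A creator with share $v/K$ there lasts about $M\gamma^{-v}$ events, to leading exponential order. Comparing this with $T$ gives the threshold $v=1$ (Appendix C).

It remains to exclude cycles and sudden collapses of the active set. We use a bounded function of that set, which changes by about $(v-1)/K$ at an entry and $(1-v)/K$ at an exit. Exits do not lower it to first order, and unviable entries are soon reversed. Its long-run drift is zero, so entry opportunities with $v>1$ cannot persist (Appendix D). □

### 3.3 Crowded markets have linear reinforcement

For a probability measure $\mu$ on $\mathcal X$, let

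$$\mathcal W(\mu)=\mathbb E_\theta\log\int w(x,\theta)\,\mu(dx).$$

This is the potential of the mean map at $\beta=1$.

**Theorem 5 (Effective exponent one).** *Under Assumptions 1–3 with $\kappa=\infty$, in probability,*

$$\frac{|A|}K\to1,\qquad \sum_i\Big|e_i(a)-\frac{\mathbf 1\{i\in A\}}K\Big|\to0,$$

*and the booking distribution $\sum_ie_i(a)\delta_{x_i}$ approaches the set of maximizers of $\mathcal W$.*

These maximizers do not depend on $\beta$, $\pi$, $\lambda$, or the targeting rule. Lowering $\beta$ increases $c_\beta$, and hence the number of booked creators, but leaves the content problem unchanged. Since $|A|=o(N)$, the total-variation distance between the actual allocation and the mean-map fixed point tends to one.

**Corollary 6 (Genres without strategic creators).** *In Theorem 5, let $\mathcal X\subset\mathbb R^d$, let needs be bounded, and let $q(x,\theta)=-\|x-\theta\|^2$.*

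*(a) If $d=1$, there is a finite set such that the booking share outside any neighborhood of it tends to zero.*

*(b) For any $d$, if the mean need $\bar\theta$ lies in $\mathcal X$ and the support of $F$ has diameter less than $\sqrt{2\varepsilon}$, the booking distribution converges to $\delta_{\bar\theta}$.*

In case (b), the mean map is locally stable and the largest creator share vanishes. Nevertheless, almost all bookings go to one kind of content. Appendix E proves both results.

## 4 CAPACITY AND POLICY DESIGN

### 4.1 A bound for every exploration rule

A platform might use exploration to rescue creators who are about to drop out. This cannot raise capacity to first order.

**Theorem 7 (Capacity bound).** *Under Assumptions 1–2, for any roster, any $\lambda\in[0,1]$, and any targeting rule, $\Pr\{|A|>(1+\delta)K\}\to0$ for every $\delta>0$.*

Uniform exploration attains this bound in crowded markets. The bound also applies to the model without exploration.

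**Corollary 8 (No exploration).** *Under Assumption 1, suppose every booking is ranked, $\log(n/M)\to\infty$, $\log(n/M)=o(M)$, and $N^2\le nM$. With probability tending to one, a window of $\lceil M\rceil$ events starting uniformly among the first $n$ books at most $(1+o(1))c_\beta M/\log(n/M)$ creators.*

To see this, apply Theorem 7 with $\gamma=M/n$ and $\lambda=0$, and let the targeting rule copy the ranking.

### 4.2 Roster expansion

**Corollary 9 (Two thresholds).** *Suppose Assumptions 1–3 hold with $\kappa<\infty$. The continuum mean-map equation*

$$z(x)^{1-\beta}=\mathbb E_\theta\frac{w(x,\theta)}{\int w(\cdot,\theta)z^\beta\,d\pi}$$

*has a unique positive continuous solution $z^*$.*

*(a) We have $|A|/N\to1$ if and only if $\kappa\le\min z^*$. In that case the booking distribution converges to $z^*\pi$.*

*(b) If some maximizer of $\mathcal W$ is at most $\kappa\pi$, the conclusions of Theorem 5 hold. For finite $\mathcal X$, this occurs at a finite $\kappa$.*

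Between these thresholds, a larger roster can reduce the absolute number of creators with access. Table 1 gives an example, obtained by checking (E1)–(E3).

**Table 1:** Limits for $\beta=1/2$ and two equally common positions, with weights $2$ and $1$ for every need.

| Crowding $\kappa$ | Creators with access, divided by $K$ | Share of the weaker position |
|---|---|---|
| $(0,2/5]$ | $\kappa$ | $1/5$ |
| $[2/5,1/2]$ | $1-3\kappa/2$ | $1-2\kappa$ |
| $[1/2,2]$ | $\kappa/2$ | $0$ |
| $[2,\infty]$ | $1$ | $0$ |

## 5 CONCLUSION

Finite memory imposes a minimum viable share. The mean-map equilibrium describes a large market when its shares clear this threshold. In a crowded market, the exponent, memory, and exploration rate determine how many creators are booked, while demand determines their content.

The results are asymptotic and give no convergence rate. Their large parameter is $\log(1/\gamma)$, so accuracy at moderate exploration rates is not established. They also require $\beta<1$ and weight ratios that stay bounded as the roster grows.

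## REFERENCES

Anonymous. Choice overlap and reputation feedback in creator–brand matching. Under review at ICLR, 2027.

R. E. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Transactions on Information Theory*, 18(4):460–473, 1972.

A. Catovic. The economics of builder saturation in digital markets. arXiv:2603.23685, 2026.

A. K. Dixit and J. E. Stiglitz. Monopolistic competition and optimum product diversity. *American Economic Review*, 67(3):297–308, 1977.

M. Jagadeesan, N. Garg, and J. Steinhardt. Supply-side equilibria in recommender systems. In *NeurIPS*, 2023.

D. A. Kessler and N. M. Shnerb. Diversification under global competition: A cutoff-induced localization mechanism. arXiv:2611.16887, 2026.

M. Kimura and J. F. Crow. The number of alleles that can be maintained in a finite population. *Genetics*, 49(4):725–738, 1964.

J.-M. Lasry and P.-L. Lions. Mean field games. *Japanese Journal of Mathematics*, 2:229–260, 2007.

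N. Leibovich, J. Rothschild, S. Goyal, and A. Zilman. Phenomenology and dynamics of competitive ecosystems beyond the niche-neutral regimes. arXiv:2205.02650, 2022.

B. G. Lindsay. The geometry of mixture likelihoods: A general theory. *Annals of Statistics*, 11(1):86–94, 1983.

F. Maldonado, P. Van Hentenryck, G. Berbeglia, and F. Berbeglia. Popularity signals in trial-offer markets with social influence and position bias. *European Journal of Operational Research*, 266(2):775–793, 2018.

F. Matějka and A. McKay. Rational inattention to discrete choices: A new foundation for the multinomial logit model. *American Economic Review*, 105(1):272–298, 2015.

M. Mladenov, E. Creager, O. Ben-Porat, K. Swersky, R. Zemel, and C. Boutilier. Optimizing long-term social welfare in recommender systems: A constrained matching approach. In *ICML*, 2020.

R. Pemantle and B. Skyrms. Time to absorption in discounted reinforcement models. *Stochastic Processes and their Applications*, 109(1):1–12, 2004.

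K. Rose. A mapping approach to rate-distortion computation and analysis. *IEEE Transactions on Information Theory*, 40(6):1939–1952, 1994.

M. Scheffer and E. H. van Nes. Self-organized similarity, the evolutionary emergence of groups of similar species. *PNAS*, 103(16):6230–6235, 2006.

S. Wright. The distribution of self-sterility alleles in populations. *Genetics*, 24(4):538–552, 1939.

H. Zhu, Y. K. Cheung, and L. Xie. Stability and efficiency of personalised cultural markets. In *The ACM Web Conference*, 2023.

## A THE POTENTIAL AND ITS DRIFT

Appendices A–C use only Assumptions 1–2.

### A.1 Notation

Inequalities are asserted sufficiently far along the sequence. Positive constants $c,C$ may depend on fixed parameters and may change between lines. "W.h.p." means with probability tending to one. For random quantities, $o(\cdot)$ refers to convergence in probability.

Put $m=M/K$, so that $\gamma=e^{-c_\beta m}$. Then $m\to\infty$, each of $m,K,\log T$ is $o(M)$, and $m^jM=o(T)$ for every fixed $j$.

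Delaying the observed event by $3T$ changes its law by $o(1)$ in total variation. We do so and relabel it as time $0$. The filtration $\mathcal F_t$ includes the choice of origin. For the same reason, **the laws of the states at times $0$ and $t\in[0,T]$ differ by $o(1)$ in total variation**. We call this the *shift property*.

Write $y_i=a_i/m$ and $\langle g\rangle_B=K^{-1}\sum_{i\in B}g_i$, omitting $B$ for the whole roster. Thus $\langle y\rangle=1$. At any state, define

$$S=\langle y^\beta\rangle,\qquad Z(\theta)=\langle w(x_\cdot,\theta)y^\beta\rangle,\qquad \Psi=\mathbb E_\theta\log Z,$$

$$f(x)=\mathbb E_\theta\frac{w(x,\theta)}{Z(\theta)},\qquad v=f^b,\qquad \Delta=\langle|fy^\beta-y|\rangle .$$

A subscript $i$ denotes evaluation at $x_i$, and a subscript $t$ denotes time. We have $e_i=f_iy_i^\beta/K$ and

$$K^{\beta-1}\le S\le Z\le RS,\qquad \frac1{RS}\le f\le\frac RS,\qquad \rho^\beta S_t\le S_{t+1}\le S_t+1. \tag{A.1}$$

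### A.2 The value of a set of creators

For nonempty $B$, let $W(B)$ be the maximum of $\Psi$ over states supported on $B$. As in Anonymous (2027, Proposition 5), strict concavity and the infinite slope of $y^\beta$ at zero give a unique maximizer $y^B$, positive on $B$. A superscript $B$ marks quantities at this state. The first-order condition is $y_i^B=v_i^B$ on $B$, so $\langle v^B\rangle_B=1$. Set

$$G(B)=bW(B)-|B|/K.$$

**Lemma 10 (Marginal values).**

*(a) At any state, $b(W(B)-\Psi)\le\langle v\rangle_B-1$.*

*(b) $G(B')-G(B)\ge\langle v^{B'}-1\rangle_{B'\setminus B}-\langle v^{B'}-1\rangle_{B\setminus B'}$.*

*(c) Among sets of size between $cK$ and $CK$, the quantities $Z^B$ and $v^B$ are bounded above and away from zero, and $\|v^B-v^{B'}\|_\infty\le C'(|B\triangle B'|/K)^{1/2}$.*

*Proof.* Hölder's inequality gives

$$\mathbb E_\theta[Z^B/Z]=\langle f\,(y^B)^\beta\rangle_B\le\langle v\rangle_B^{1-\beta}. \tag{A.2}$$

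Jensen's inequality and $\log x\le x-1$ yield (a). Applying (a) at the state $y^{B'}$ gives (b).

The bounds in (c) follow from $\langle v^B\rangle_B=1$ and (A.1). Apply (A.2) to the pair $B,B'$ in both orders and add:

$$\mathbb E_\theta\frac{(Z^B-Z^{B'})^2}{Z^BZ^{B'}}\le C\frac{|B\triangle B'|}K .$$

This bounds $\|f^B-f^{B'}\|_\infty\le R\,\mathbb E_\theta|1/Z^B-1/Z^{B'}|$, and (c) follows. □

### A.3 Approximate ascent

**Lemma 11 (Ascent).** *Fix $C,\delta>0$ and deterministic $s<t$ and $k\ge t-s$. Given $\mathcal F_s$, outside an event of probability at most $e^{-\delta^2(M+k)/18}$, the bound $S\le C$ on $[s,t)$ implies*

$$\Psi_t-\Psi_s\ge\frac\beta{2M}\sum_{j=s}^{t-1}\Delta_j^2-\delta\Big(1+\frac kM\Big).$$

*Proof.* Suppose $S\le C$ and creator $i$ is booked. Primes denote the next state. Concavity gives $Z'-\rho^\beta Z\ge\beta w(x_i,\theta)(y_i')^{\beta-1}/M$. Also $Z'\le Z+R/(Km^\beta)\le(1+RM^{-\beta})Z$ by (A.1). Using $\log x\ge1-1/x$,

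$$\frac M\beta(\Psi'-\Psi)\ge M\log\rho+\frac{f_i\,(y_i+1/m)^{\beta-1}}{1+RM^{-\beta}} .$$

Let $r_i=f_iy_i^{\beta-1}\in(0,\infty]$. If $y_i\ge m^{-1/2}$, the last term is $(1-o(1))r_i$. Otherwise it exceeds $3$, because $f_i\ge1/(RC)$. Hence, with a deterministic error,

$$\frac M\beta(\Psi'-\Psi)\ge\xi-1-o(1),\qquad \xi=\min(r_i,3).$$

For $r\ge0$ we have $r\min(r,3)-2r+1\ge(r-1)^2/(r+1)$. Since $\langle y\rangle=\langle yr\rangle=1$, the mean of $\xi-1$ at a ranked event is at least

$$\Big\langle y\frac{(r-1)^2}{r+1}\Big\rangle\ge\frac{\Delta^2}2,$$

by Cauchy–Schwarz. These sums run over $y_i>0$. Including exploration, the conditional mean of $\xi-1$ is at least $\Delta^2/2-3\gamma$. Apply the Azuma–Hoeffding inequality to $\xi\in[0,3]$, with deviation $\delta(M+k)/2$. □

## B THE ACTIVE SET

### B.1 A bound on total ranking weight

**Lemma 12 (Weight bound).** *There is $C_1$ such that $\Pr\{S_t>C_1\}\le6\gamma^{1/4}$ for each $t\ge-3T$.*

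*Proof.* Call a booking *terminal* if that creator's next booking is exploratory or never occurs. Among $n$ consecutive events, the number of terminal bookings is at most $N$ plus the number of exploratory ones. Thus

$$\Pr\{\text{booking }t\text{ is terminal}\}\le\gamma+N/n\le2\sqrt\gamma .$$

It suffices to show that this probability, given $\mathcal F_t$, is at least $\gamma^{1/4}/3$ when $S_t>C_1$. Take $C_1=\max\{4R,\,256R^2/(\beta c_\beta)\}$, and measure time from the event in question.

With probability at least $(1-\gamma)(1-R/C_1)\ge1/2$, event $0$ books a creator $i$ with $y_i\le1$. Afterward $y_i\le2$. Let $\sigma$ be the first $j\ge1$ with

$$S_j<\frac{C_1}{4R}e^{-\beta j/(2M)}.$$

If $\sigma=j$, let $s-1$ be the last earlier time with $S>C_1$. Then $S_s\ge C_1/2$, so $s<j$ and $\Psi_j-\Psi_s<-\log2-\beta j/(2M)$. Apply Lemma 11 with $\delta=\beta/2$ and $k=j$, and sum over $s<j$. This gives $\Pr\{\sigma<\infty\mid\mathcal F_0\}\le Ce^{-cM}=o(\gamma)$.

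Before $\sigma$ and before its next booking, creator $i$ has ranked-booking probability at most

$$\frac{16R^2}{C_1K}e^{-\beta j/(2M)}$$

at event $j\ge1$. These bounds are at most $1/2$ and sum to at most $32R^2m/(\beta C_1)$. The probability of no such booking is therefore at least $e^{-64R^2m/(\beta C_1)}\ge\gamma^{1/4}$. So event $0$ is terminal with conditional probability at least $\gamma^{1/4}/2-o(\gamma)$. □

### B.2 Regularity over a turnover time

Let $H=12c_\beta m/\beta$. The *active set* is

$$B_t=\{i:a_i^t\ge e^{-H}\}.$$

Additions to this set are *entries*, and removals are *exits*. A creator has $a_i\ge1$ immediately after entry.

**Lemma 13 (Regularity).** *There are $C,\eta>0$ such that w.h.p., uniformly for $|t|\le T$:*

- **(R1)** *$S_t\le C$ and $|B_t|\le CK$.*
- **(R2)** *$\langle y^\beta\rangle_{B_t^c}\le2R\gamma^3S_t$. Consequently the conditional probability of an entry is at most $2\gamma$.*
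- **(R3)** *Only $o(K)$ active creators have $y_i<\eta$.*
- **(R4)** *Any $\lceil mM\rceil$ consecutive events in $[-T,T]$ contain $o(K)$ entries.*

*Proof.* **Step 1: stopping.** Put $k_1=\lceil HM/2\rceil$ and $t_0=-T-\lceil m^7M\rceil$. By (A.1), $S$ falls by at most a factor $3$ in $M$ events. Lemma 12 at $O(m^7)$ grid points shows that w.h.p. $S\le3C_1$ on $[t_0-k_1,-T]$.

Fix $\bar C\ge3C_1$. Let $\sigma$ be the first $t\ge t_0$ at which $S_t>\bar C$ or the inequality in (R2) fails. A creator outside $B_t$ was not booked in the previous $k_1$ events, so

$$\langle y^\beta\rangle_{B_t^c}\le e^{-\beta k_1/M}S_{t-k_1}.$$

Lemma 11 with $\delta=\beta/2$ and a union bound give, w.h.p., $S_{t-k_1}\le2Re^{\beta k_1/(2M)}S_t$ for all $t\in[t_0,\min(\sigma,T)]$. Since $e^{-\beta H/4}=\gamma^3$, (R2) holds at these times. Hence, w.h.p., $\sigma\le T$ forces $S_\sigma>\bar C$. In particular $\sigma>-T$.

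**Step 2: few active creators are small.** Choose $\eta>0$ with $3\eta\le\min(1,c_\beta)$ and $(3\eta)^{1-\beta}\le1/(24R\bar C)$. Define

$$g(a)=a^{1/(2H)}e^{-a}\le1,\quad \Lambda=e^{2\eta m},\quad \Gamma=1+\Lambda g,\quad \Pi_t=\prod_{i\in B_t}\Gamma(a_i^t),$$

and put $z_i=\Lambda g(a_i)/\Gamma(a_i)$. For $e^{-H}\le a\le M$,

$$\frac12\le\frac{g(\rho a)}{g(a)}\le1+\frac{2a}M-\frac1{4HM},\qquad \frac{g(\rho a+1)}{g(\rho a)}\le\frac{(3e^H)^{1/(2H)}}e\le\frac23 .$$

It follows that

$$\log\frac{\Gamma(\rho a_i)}{\Gamma(a_i)}\le z_i\Big(\frac{2y_i}K-\frac1{4HM}\Big),\qquad \frac{\Gamma(\rho a_i+1)}{\Gamma(\rho a_i)}\le1-\frac{z_i}6 .$$

Exits reduce $\Pi$, and an entry multiplies it by at most $1+\Lambda$. Let $p_i$ be the conditional booking probability. For $t<\sigma$,

$$\mathbb E[\Pi_{t+1}\mid\mathcal F_t]\le\Pi_t\exp\Big\{\sum_{i\in B_t}z_i\Big(\frac{2y_i}K-\frac{p_i}6-\frac1{4HM}\Big)+2\gamma\Lambda\Big\}.$$

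If $y_i\le3\eta$, then $p_i/6\ge y_i^\beta/(12R\bar CK)\ge2y_i/K$. Otherwise $z_i\le e^{-\eta m/2}$. The exponent is thus at most

$$-\frac1{4HM}\sum_{i\in B_t}z_i+4e^{-\eta m/2}.$$

The inequality $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$ gives $\log\Pi_t\le m\sum z_i$. When $\log\Pi_t\ge K$, the exponent is therefore at most $-1/(4Hm^2)+4e^{-\eta m/2}\le-m^{-4}$. In either case,

$$\mathbb E[\Pi_{t+1}\mid\mathcal F_t]\le e^{-m^{-4}}\Pi_t+2e^K\qquad(t_0\le t<\sigma).$$

Creators not booked in the last $\lceil HM\rceil$ events have total stock at most $Me^{-H}$. Hence $|B_{t_0}|\le\lceil HM\rceil+M$ and $\Pi_{t_0}\le e^{m^3M}$. Iteration gives

$$\mathbb E[\Pi_t\mathbf 1\{t\le\sigma\}]\le1+4m^4e^K=e^{o(M)}\qquad(t\ge-T).$$

Each active creator with $y_i<\eta$ contributes a factor at least $e^{\eta m/2}$. Thus $\delta K$ such creators force $\Pi_t\ge e^{\delta\eta M/2}$. Markov's inequality and a union bound prove (R3) on $[-T,\min(\sigma,T)]$.

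**Step 3: removing the stop.** First take $\bar C=3C_1$, with corresponding $\eta_1$. Since $\langle y\rangle=1$, Step 2 gives $|B_{-T}|\le(1/\eta_1+1)K$ w.h.p.

Now put $C_2=1/\eta_1+6$ and take $\bar C=\max(3C_1,2C_2+1)$. Entries in $[-T,\min(\sigma,T)]$ are dominated by a binomial variable with mean at most $4K$, so w.h.p. there are at most $5K$. For $t<\sigma$ in this interval, $|B_t|\le C_2K$. Hölder's inequality gives $\langle y^\beta\rangle_{B_t}\le(|B_t|/K)^{1-\beta}\le C_2$. By (R2), $S_t\le2C_2$, and so $S_{t+1}\le\bar C$. Therefore $\sigma>T$ w.h.p., proving (R1)–(R3).

Finally, before $\sigma$, the probability of at least $\delta K$ entries in $\lceil mM\rceil$ given events is at most $(4e\gamma m^2/\delta)^{\delta K}\le e^{-cM}$. A union bound proves (R4). □

### B.3 Relaxation to the active-set equilibrium

**Lemma 14 (Tracking).** *Fix $c>0$. Uniformly over $t\in[0,T]$ with $|B_t|\ge cK$,*

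$$\|v_t-v^{B_t}\|_\infty=o(1),\qquad \langle|y_t-v_t|\rangle_{B_t}=o(1).$$

*Proof.* Write $B=B_t$. Fix $D\ge1$ and let $k=\lceil DM\rceil$. By (R3)–(R4), at each $s\in[t-k,t]$ all but $o(K)$ members of $B$ have $y_i\ge\eta$. So $S_s$ and $f_s$ lie between positive constants independent of $D$. For $y_i\ge\eta$, the mean value theorem gives $|v_i-y_i|\le C|f_iy_i^\beta-y_i|$. Lemma 10(a) then yields

$$W(B)-\Psi_s\le C\Delta_s+o(1).$$

Since $T^2=e^{o(M)}$, Lemma 11 holds w.h.p. on all subintervals of $[-T,T]$, for any fixed $\delta$. Apply it on $[t-k,t]$, where $\Psi$ is bounded. This produces a time $s$ with $\Delta_s\le CD^{-1/2}$. Applying it on $[s,t]$ gives $\Psi_t\ge\Psi_s-o(1)$. As $D$ is arbitrary, $\Psi_t\ge W(B)-o(1)$.

Set $U=Z_t/Z^B$, so that $\mathbb E_\theta\log U\ge-o(1)$. For some $c'>0$ and all $x\ge0$,

$$x^\beta\le1-\beta+\beta x-c'(\sqrt x-1)^2 .$$

Indeed, $(1-\beta+\beta x-x^\beta)/(\sqrt x-1)^2$ extends to a positive continuous function on $[0,\infty]$. Use this with $x=y_i/v_i^B$ on $B$, and use (R2) off $B$:

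$$\mathbb E_\theta U=\langle f^By^\beta\rangle\le1-c'\big\langle(\sqrt y-\sqrt{v^B})^2\big\rangle_B+o(1).$$

Both $\mathbb E_\theta[U-1-\log U]$ and $\langle(\sqrt y-\sqrt{v^B})^2\rangle_B$ are therefore $o(1)$. Since $U$ is bounded above and away from zero, the first estimate gives $\|f_t-f^B\|_\infty=o(1)$. The second gives $\langle|y-v^B|\rangle_B=o(1)$ by Cauchy–Schwarz. □

## C THE SURVIVAL THRESHOLD OF ONE CREATOR

Consider any adapted process $y_{t+1}=\rho y_t+Y_t/m$ in $[0,K]$, with $Y_t\in\{0,1\}$ and $p_t=\mathbb E[Y_t\mid\mathcal F_t]$. Write $a_t=my_t$. For fixed $\phi>0$, let $\bar v=\phi^b$ and

$$\mathcal H(y,u)=yu-\phi y^\beta(1-e^{-u}).$$

For $0<y<\bar v$, define $u_*(y)>0$ by $(1-e^{-u_*})/u_*=(y/\bar v)^{1-\beta}$. Put $u_*=0$ on $[\bar v,\infty)$. Then $\mathcal H(y,u)$ is negative for $0<u<u_*(y)$ and positive for $u>u_*(y)$. The function $u_*$ is Lipschitz away from zero. Integrating its inverse gives

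$$\int_0^\infty u_*(y)\,dy=c_\beta\bar v. \tag{C.1}$$

For a fixed positive, bounded, Lipschitz function $u$, set $g(y)=\exp(-m\int_0^yu)$. Each step moves $y$ by at most $1/m$. Hence, uniformly in $y=y_t$,

$$\frac{\mathbb E[g(y_{t+1})\mid\mathcal F_t]}{g(y)}=\exp\Big\{\frac yK\big(u(y)+O(m^{-1})\big)\Big\}\Big[1-p_t\big(1-e^{-u(y)}+O(m^{-1})\big)\Big]. \tag{C.2}$$

The left side is nonincreasing in $p_t$.

### C.1 Persistence above the threshold

**Lemma 15 (Persistence).** *Fix $\phi>1$ and start at a stopping time with $a\ge1$. The probability that $a$ falls below $1/2$ within $T$ events, with $p_t\ge\phi y_t^\beta/K$ until then, tends to zero uniformly.*

*Proof.* Fix a large $U$. By (C.1), we can choose $\delta>0$ and $\hat y<\bar v$ so that

$$u(y)=\min\{U,\,(1-\delta)u_*(\min(y,\hat y))\}$$

has $\int_0^{\hat y}u>c_\beta$. On $(0,\hat y]$, the ratio $\mathcal H(y,u(y))/y^\beta$ is continuous and negative, with a negative limit at zero. While the bound on $p_t$ holds, (C.2) is therefore at most

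$$\exp\{(\mathcal H(y,u(y))+O(y^\beta/m))/K\}\le1\qquad(y\le\hat y).$$

For $y>\hat y$, the increase of $g$ is at most $g(y)(e^{Uy/K}-1)\le Cg(\hat y)/K$, because $yg(y)$ decreases there.

Stop when the bound on $p_t$ fails, when $a<1/2$, or after $T$ events. Initially $g\le e^{-U}$, so the stopped mean of $g$ is at most $e^{-U}+Cg(\hat y)/\gamma=e^{-U}+o(1)$. When $a<1/2$, we have $g\ge e^{-U/2}$. The probability is thus at most $e^{-U/2}+o(1)$. Let $U\to\infty$. □

### C.2 Exit below the threshold

**Lemma 16 (Exit).** *Fix $\phi<1$ and $h>0$. If $y_0\le2$ and $p_t\le\phi y_t^\beta/K$ for all $t$, then $a_t<e^{-H}$ for some $t\le hT$, with probability tending to one uniformly.*

*Proof.* Fix a large $D$. Choose $\delta\in(0,1)$ so that $c_\beta\bar v+\delta D+2\delta^\beta/\beta<c_\beta$, and take

$$u(y)=u_*(\max(y,\delta))+\delta .$$

On $[\delta,\infty)$, the ratio $\mathcal H(y,u(y))/y$ is continuous and positive, with limit $\delta$ at infinity. Since $\phi y^\beta/K\le K^{\beta-1}\to0$, (C.2) is at least $e^{c/K}$ whenever $y\ge\delta$.

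Let $\tau$ be the first time with $y<\delta$, and let $k=\lceil mM\rceil$. Optional stopping for the submartingale $g(y_t)e^{-ct/K}$ gives, from any $y\le D$,

$$\Pr\{\tau\le k\}\ge e^{-m(c_\beta\bar v+\delta D)}-e^{-cm^2}.$$

From $y<\delta$, the probability of no further booking is at least

$$\prod_{t\ge0}\big(1-\delta^\beta\rho^{\beta t}/K\big)\ge e^{-2m\delta^\beta/\beta}.$$

In that case $a<e^{-H}$ after $O(mM)$ events. So a block of $\lceil m^2M\rceil$ events that starts with $y\le D$ reaches this level with conditional probability at least $\gamma^\vartheta$, for a fixed $\vartheta<1$.

There are at least $h/(2\gamma m^3)$ blocks before $hT$. The inequality $\phi y^\beta\le(1-\beta)\bar v+\beta y$ gives $\mathbb Ey_t\le2$ for all $t$. With probability at least $1-4/D$, at least half the blocks therefore start with $y\le D$. The probability that this many such blocks all fail is at most $\exp(-h\gamma^{\vartheta-1}/(4m^3))\to0$. Let $D\to\infty$. □

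## D ENTRY, EXIT, AND THE MAIN THEOREMS

### D.1 Turnover

Fix $h,\zeta\in(0,1]$ and consider the window $[0,T_h]$, where $T_h=\lfloor hT\rfloor$. W.h.p. it contains at most $2hK$ exploratory bookings and, by (R2), at most $3hK$ entries. Let $KQ$ be its total number of entries and exits.

Write $\mathbb E'$ for expectation restricted to an event of probability $1-o(1)$ on which the estimates in use hold with deterministic errors. Suppose a function $\Phi$ of the state is bounded on this event at times $0$ and $T_h$. The shift property, applied to a truncation of $\Phi$, gives

$$\mathbb E'[\Phi_{T_h}-\Phi_0]=o(1). \tag{D.1}$$

Since $Q\le6h+(|B_0|-|B_{T_h}|)/K$, we obtain

$$\mathbb E'Q\le6h+o(1),\qquad \Pr\{Q\ge\zeta\}\le6h/\zeta+o(1). \tag{D.2}$$

**Lemma 17 (Active creators are viable).** *Fix $c,\delta\in(0,1)$. On $\{|B_0|\ge cK\}$, only $o(K)$ active creators have $v_0(x_i)\le1-\delta$.*

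*Proof.* Let $KX$ be their number on this event, with $X=0$ otherwise. By Lemmas 10(c) and 14, we can fix $\zeta<c/2$, independent of $h$, so that w.h.p. the conditions $|B_0|\ge cK$ and $Q<\zeta$ imply $\|v_t-v_0\|_\infty\le\delta/2$ throughout the window.

By Lemma 14 and (R3), all but $o(K)$ of the counted creators start with $\eta\le y_i\le2$. Follow each such stock until it would receive an exploratory booking or until $v_t(x_i)>1-\delta/2$. From that event onward, give it no bookings. Lemma 16 applies to this modified process, with $\phi=(1-\delta/2)^{1-\beta}$. There are at most $K/\eta$ such processes, so the expected number of failures is $o(K)$.

Thus, if $Q<\zeta$, all but $o(K)$ counted creators exit or receive an exploratory booking. This gives $X\le Q+2h+o(1)$. If $Q\ge\zeta$, then $X\le C\le CQ/\zeta$. By (D.2), $\mathbb E'X\le C'h+o(1)$, with $C'$ independent of $h$. Let $h\to0$. □

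### D.2 The capacity bound (Thm. 7)

We first show that

$$|A\triangle B_0|=o(K). \tag{D.3}$$

Every member of $A\setminus B_0$ makes an entry within $\ell$ events. By (R2) and $\gamma\ell=o(K)$, there are $o(K)$ of them. Conversely, while (R1) holds, a creator starting with $y_i\ge\eta$ has booking probability at least $c/K$ at each of the next $\lfloor M\rfloor$ events. It is missed with probability at most $e^{-c\min(\ell,M)/K}+o(1)=o(1)$. Together with (R3), this proves (D.3).

On $\{|B_0|\ge K\}$, Lemmas 14 and 17 give

$$1\ge\langle y\rangle_{B_0}\ge\langle v_0\rangle_{B_0}-o(1)\ge|B_0|/K-o(1).$$

Theorem 7 now follows from (D.3). □

### D.3 Excluded creators cannot exceed the threshold

From here on, Assumption 3 also holds. Let $J$ be an $\mathcal F_0$-measurable set of creators. Uniform exploration reaches each member during the window with probability $1-(1-\lambda\gamma/N)^{T_h}\ge c_1hK/N$. Here $c_1>0$ is independent of $h$, because $K/N$ is bounded. These indicators are negatively correlated, so the variance of their sum is at most $K$. Hence

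$$\#\{\text{members of }J\text{ booked in the window}\}\ge c_1hK\frac{|J|}N-o(K). \tag{D.4}$$

Divide the window into *epochs*. An epoch ends as soon as it contains at least $\zeta K$ entries and exits, or at $T_h$. By (R3), one event produces $o(K)$ exits. Thus w.h.p. each epoch contains at most $2\zeta K$ changes, and the number of epochs is bounded by a constant.

**Lemma 18 (Exits occur at or below the threshold).** *For all but $o(K)$ exits, the exiting creator has $v_t(x_i)\le1+\zeta$ at some time in the same epoch.*

*Proof.* While $v_t(x_i)>1+\zeta$, the booking probability satisfies the bound in Lemma 15 with a fixed $\phi>1$. Apply that lemma at the start of each epoch to every creator with $y_i\ge\eta$, and at each entry to the entrant. Cap the numbers of epochs and entries at their high-probability bounds. There are then $O(K)$ applications, with $o(K)$ expected failures. By (R3), they account for all but $o(K)$ exits. □

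**Lemma 19 (The active set stays large).** *There is $c_2>0$ such that w.h.p. $|B_t|\ge c_2K$ for all $t\in[0,T]$.*

*Proof.* Take $h=1$ and fix $\zeta$ with $(6\zeta)^{1-\beta}<1/(3R)$. Call an epoch *small* if it starts with $|B|\le4\zeta K$. Throughout a small epoch, Hölder's inequality and (R2) give $S\le1/(3R)$, so $v\ge3$. By Lemma 18, small epochs contain $o(K)$ exits in total. Throughout any other epoch, $|B|\ge2\zeta K$. Therefore

$$\min_{0\le t\le T}|B_t|\ge\min(|B_0|,2\zeta K)-o(K). \tag{D.5}$$

If some epoch is not small, the same reasoning gives $|B_T|\ge2\zeta K-o(K)$. If all are small, (D.4) for the whole roster gives $|B_T|\ge c_1K-o(K)$. The shift property transfers the resulting lower bound from $B_T$ to $B_0$. Now use (D.5). □

**Lemma 20 (No unused entry opportunities).** *For every $\delta>0$, the set $J=\{i\notin B_0:v_0(x_i)\ge1+\delta\}$ has size $o(N)$.*

*Proof.* By Lemmas 10(c), 14, and 19, there is $C\ge1$, independent of $h$ and $\zeta$, with the following property. W.h.p., within each epoch, all the functions $v_t$ and $v^{B_t}$ are within $\omega=C\sqrt\zeta$ of one another. Take $\zeta$ small enough that $\omega<\delta/2$. Note that $\zeta\le\omega$.

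Apply Lemma 10(b) to the initial set $B$ and final set $B'$ of each epoch, and sum over epochs.

*Exit terms.* By Lemma 18, all but $o(K)$ members of $B\setminus B'$ have $v_i^{B'}\le1+2\omega$. These terms total at least $-2\omega Q-o(1)$.

*Entry terms.* Each is at least $-1/K$, so they total at least $-3h$. If $Q<\zeta$, there is only one epoch and a better bound holds. Lemma 17 applies at $T_h$ by the shift property. With Lemma 14, it shows that the negative entry terms total $o(1)$. Members of $J$ have $v_t(x_i)>1+\delta/2>1+\zeta$ throughout the window. By Lemma 18, all but $o(K)$ of those booked belong to $B_{T_h}$. Each of them contributes at least $\delta/(2K)$.

Combining these bounds with (D.4),

$$G(B_{T_h})-G(B_0)\ge\frac{c_1\delta h}2\frac{|J|}N-(3+c_1\delta)h\,\mathbf 1\{Q\ge\zeta\}-2\omega Q-o(1).$$

The function $G$ is bounded by Lemmas 10(c), 13, and 19. Apply (D.1)–(D.2) and divide by $h$:

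$$\frac{c_1\delta}2\limsup\mathbb E\frac{|J|}N\le(3+c_1\delta)\frac{6h}\zeta+12C\sqrt\zeta .$$

Let $h\to0$ and then $\zeta\to0$. □

### D.4 Identification of the limit (Thm. 4)

Put $\mu_0=K^{-1}\sum_{i\in B_0}\delta_{x_i}$. Choose events of probability $1-o(1)$ on which Lemmas 13, 14, 17, 19, and 20 hold with deterministic errors tending to zero. Consider any sequence of states from these events.

The masses of $\mu_0$ and the functions $v_0$ are bounded above and away from zero. The functions $v_0$ are equicontinuous by Assumption 1. Every subsequence therefore has a further subsequence along which $\mu_0\to\mu$ weakly and $v_0\to v$ uniformly. We check that $(\mu,v)$ is a $\kappa$-equilibrium.

Lemma 14 and Hölder's inequality give $\langle|y^\beta-v_0^\beta|\rangle_{B_0}\to0$. With (R2), this yields $Z_0(\theta)\to\int w(\cdot,\theta)v^\beta\,d\mu$ for every $\theta$. Dominated convergence proves (E1).

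By Lemma 17, $\mu$ vanishes on each open set $\{v<1-\delta\}$. This proves (E2).

The measures $N^{-1}\sum_{i\notin B_0}\delta_{x_i}$ converge to $\pi-\mu/\kappa$, which is therefore nonnegative. By Lemma 20, this limit vanishes on each open set $\{v>1+\delta\}$. For finite $\kappa$, this is (E3). For $\kappa=\infty$, it says that $\pi\{v>1\}=0$, and full support gives $v\le1$.

Part (a) follows from (D.3). The uniqueness argument in Appendix E.1 gives $\|v_0-v\|_\infty\to0$ in probability. Finally, $e_i=f_iy_i^\beta/K$ and $a_i/M=y_i/K$. Part (b) follows from Lemma 14, (R2), and (D.3), using $y_i\le y_i^\beta$ outside $B_0$. □

## E EQUILIBRIA AND THEIR CONSEQUENCES

### E.1 Existence and uniqueness (Prop. 3)

Sequences satisfying Assumptions 2–3 exist for every $\kappa$ and $\pi$. The subsequential limits in Appendix D.4 therefore give existence.

Uniqueness follows from a monotonicity argument of the kind used by Lasry & Lions (2007). Take two equilibria and put $f=v^{1-\beta}$ and $\chi=v^\beta\mu$, with primes for the second. By (E1),

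$$\int(f-f')\,d(\chi-\chi')=-\mathbb E_\theta\frac{(Z-Z')^2}{ZZ'}.$$

Consider the set $\{v>v'\}$. Where $v'<1$, the measure $\chi'$ vanishes. Where $v'\ge1$, we have $v>1$, so $\kappa<\infty$ and $\mu=\kappa\pi\ge\mu'$. Thus $\chi\ge\chi'$ on this set. By symmetry, the left side is nonnegative. Hence $Z=Z'$ almost surely, and $v=v'$.

The mass formula follows from $\mu(\mathcal X)=1-\int(v-1)\,d\mu$ and (E2)–(E3). □

### E.2 Crowded markets (Thm. 5 and Cor. 6)

For $\kappa=\infty$, (E2)–(E3) force $v=1$ almost everywhere under $\mu$. The equilibrium measures are thus exactly the probability measures satisfying

$$f_\mu(x):=\mathbb E_\theta\frac{w(x,\theta)}{\int w(\cdot,\theta)\,d\mu}\le1\quad\text{for all }x\in\mathcal X. \tag{E.1}$$

For the converse direction, equality $\mu$-almost everywhere is automatic because $\int f_\mu\,d\mu=1$.

Condition (E.1) is the classical optimality condition for $\mathcal W$. It is necessary because the derivative of $\mathcal W$ toward $\delta_x$ is $f_\mu(x)-1$. It is sufficient because Jensen's inequality gives $\mathcal W(\mu')-\mathcal W(\mu)\le\log\int f_\mu\,d\mu'$. Theorem 5 now follows from Theorem 4.

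All maximizers share the same $f_\mu$ and are supported on $\{f_\mu=1\}$. For quadratic utility with $d=1$, this function extends to a real-analytic function on $\mathbb R$ that vanishes at infinity. It equals one at only finitely many points of $\mathcal X$. This proves Corollary 6(a).

For part (b), let $D$ be the diameter of the support of $F$. Hoeffding's lemma gives

$$f_{\delta_{\bar\theta}}(x)=\mathbb E_\theta\exp\frac{2(x-\bar\theta)^\top(\theta-\bar\theta)-\|x-\bar\theta\|^2}{\varepsilon}\le\exp\frac{(D^2-2\varepsilon)\|x-\bar\theta\|^2}{2\varepsilon^2}.$$

This is less than one for $x\ne\bar\theta$. So $\delta_{\bar\theta}$ is the unique maximizer. □

### E.3 The two thresholds (Cor. 9)

A pair $(\kappa\pi,v)$ is an equilibrium exactly when $z=\kappa v$ solves the continuum equation and $z\ge\kappa$.

Every equilibrium has $\max v\ge1/\kappa$ and $\max v\le R^b\min v$. For $\kappa<R^{-b}$, this forces $v>1$, so $\mu=\kappa\pi$ and a solution $z^*$ exists. Two positive continuous solutions would both define equilibria for sufficiently small $\kappa$. They coincide by Proposition 3.

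By Theorem 4, $|A|/N\to\mu(\mathcal X)/\kappa$. This equals one exactly when $\mu=\kappa\pi$, which proves (a).

For (b), a maximizer $\mu\le\kappa\pi$ satisfies (E.1), so $(\mu,f_\mu^b)$ is a $\kappa$-equilibrium. By uniqueness, every $\kappa$-equilibrium has $v\le1$ and is therefore an $\infty$-equilibrium. Theorem 4 and Appendix E.2 complete the proof. □
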